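\documentclass[a4paper,10pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\hU}{\widehat{\mathbf{U}}}

\begin{document}

\begin{center}
\textit{\textbf{\Large Extremal dependence: a short proof of the asymptotics}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

{\small\noindent\textbf{Abstract:} Ferreira and Ferreira estimated the stable tail dependence function of a multivariate extreme value distribution through a single sample mean, and obtained strong consistency and asymptotic normality. The known proofs of normality for unknown margins pass through the weak convergence of an empirical process. We give a self-contained proof that needs only a Taylor expansion, dominated convergence and a variance computation. The smoothness assumption is reduced to the existence of partial derivatives at the one point being estimated. An example shows that it cannot simply be dropped.}

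\medskip

{\small\noindent\textbf{Keywords:} multivariate extreme value theory, stable tail dependence function, rank statistics, madogram}

\section{Introduction}

Large losses in different markets tend to arrive together, and risk assessment calls for a measure of this tendency. For two random variables (r.v.'s) with continuous distribution functions (d.f.'s) $F_1$ and $F_2$, the usual choice is
$$
\lambda=\lim_{t\to\infty}P\big(F_1(X_1)>1-1/t\mid F_2(X_2)>1-1/t\big),
$$
which goes back to Sibuya (\cite{sib}, 1960). When $\lambda=0$, the coefficient $\eta$ of Ledford and Tawn (\cite{lt}, 1996) describes the dependence that remains. Ferreira and Ferreira (\cite{ff}, 2011) carried both notions over to two blocks of variables, each represented by its maximum.

Their main result is about estimation. If $\bX$ has a multivariate extreme value (MEV) d.f.\ $F$ with unit Fr\'echet margins and $l=-\log F$, then
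\begin{equation}\label{moment}
l(\bx)=\frac{m}{1-m},\qquad\text{where } m=E\big(F_1(X_1)^{x_1}\vee\dots\vee F_d(X_d)^{x_d}\big).
\end{equation}
Replacing $m$ by a sample mean, computed from the true margins or from the ranks, gives strongly consistent and asymptotically normal estimators of $l(\bx)$, and hence of the block measures.

The only deep step is the normality of the rank version. In \cite{ff} it is deduced from a theorem of Fermanian \emph{et al.} (\cite{frw}, 2004) on the empirical copula process, assuming that the copula has continuous partial derivatives. Segers (\cite{segers}, 2012) observed that continuity on the closed cube excludes tail dependence, and proved the convergence of that process under a milder condition. His proof uses the multivariate Donsker theorem, asymptotic equicontinuity and Kiefer's theorem on the quantile process. The closest later result we know is Theorem 2.4 of Marcon \emph{et al.} (\cite{marcon}, 2017). It treats a variant of the same estimator, in the line of the madograms of Cooley \emph{et al.} (\cite{cooley}, 2006) and Naveau \emph{et al.} (\cite{naveau}, 2009), and it rests on Segers' theorem. Lipschitz functions of ranks can also be handled by the empirical process results of van der Vaart and Wellner (\cite{vw}, 2007).

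For the theorem of \cite{ff}, none of this machinery is needed. Given one observation, its vector of ranks is a sum of independent vectors. Near that observation the maximum in (\ref{moment}) is a single smooth function, unless two of its terms are tied. We can therefore expand one observation at a time and integrate the error by dominated convergence. Ties at the maximum have probability zero exactly when $l$ has partial derivatives at $\bx$, and this is all the smoothness we assume. The only limit theorems used are the strong law, the Glivenko--Cantelli theorem, the central limit theorem and the ordinary delta method.

The ingredients are classical. Linearizing a rank statistic is the method of Chernoff and Savage (\cite{cs}, 1958), developed for dependence by Ruymgaart \emph{et al.} (\cite{rsz}, 1972). The projection of the resulting double sum is due to Hoeffding (\cite{hoeff}, 1948); see also H\'ajek (\cite{hajek}, 1968). The contribution here is the short treatment of the remainder for this non-smooth score, under a condition at one point.

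Section \ref{sblock} contains the distributional facts, including short proofs of the formulas of \cite{ff} for two blocks. Section \ref{sestim} proves the estimation theorem, first for known and then for unknown margins. Section \ref{sapp} applies it to two models. Results of \cite{ff} are numbered as in the arXiv version, and none of them is assumed.

\section{Extremal dependence between two blocks}\label{sblock}

Let $\bX=(X_1,\dots,X_d)$ have continuous marginal d.f.'s $F_j$. Put $U_j=F_j(X_j)$ and let $C$ be the d.f.\ of $\bU=(U_1,\dots,U_d)$. Except in Proposition \ref{peta}, we assume that $C$ is the copula of a MEV distribution, that is,
\begin{equation}\label{mev}
C(u_1^s,\dots,u_d^s)=C(u_1,\dots,u_d)^s\qquad\text{for all } s>0.
\end{equation}
For $\bx\in(0,\infty]^d$ with at least one finite coordinate, define
$$
l(\bx)=-\log C(e^{-1/x_1},\dots,e^{-1/x_d}),\qquad
\varphi_{\bx}(\bu)=\bigvee_{j:\,x_j<\infty}u_j^{x_j}.
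$$
For unit Fr\'echet margins, $l=-\log F$. The stable tail dependence function is $l(1/x_1,\dots,1/x_d)$. An infinite coordinate just removes a variable, and (\ref{mev}) passes to sub-vectors. In proofs about a single $\bx$ we may therefore take all $x_j$ finite.

The following fact is the familiar observation behind the estimator of Pickands (\cite{pick}, 1981) and the madograms. Taking $p=1$ gives (\ref{moment}), which is Proposition 3.1 of \cite{ff}.

\begin{pro}\label{ppower}
For $0<t<1$ and $p>0$,
$$
P(\varphi_\bx(\bU)\le t)=t^{l(\bx)}\qquad\text{and}\qquad
E\big(\varphi_\bx(\bU)^p\big)=\frac{l(\bx)}{p+l(\bx)}.
$$
\end{pro}
\begin{proof}
The probability is $C(t^{1/x_1},\dots,t^{1/x_d})$, which equals $t^{l(\bx)}$ by (\ref{mev}) with $s=-\log t$. Since $0<\varphi_\bx(\bU)<1$ almost surely, $0<l(\bx)<\infty$. Now integrate $t^p$ against this law.
\end{proof}

Let $I_1,I_2$ be disjoint non-empty subsets of $\{1,\dots,d\}$ and write $M(I)=\bigvee_{j\in I}U_j$. The extremal coefficient $\epsilon_I$ is the value of $l$ at the point equal to $1$ on $I$ and to $\infty$ elsewhere. For $x,y>0$, let $\bz_1$ equal $1/x$ on $I_1$ and let $\bz_2$ equal $1/y$ on $I_2$, all other coordinates being $\infty$. Let $\bz=\bz_1\wedge\bz_2$. By (\ref{mev}), $l(\bz_1)=x\epsilon_{I_1}$ and $l(\bz_2)=y\epsilon_{I_2}$. The upper-tail dependence function and the extremal coefficient of dependence of \cite{ff} are
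\begin{equation}\label{lambda}
\Lambda_U^{(I_1,I_2)}(x,y)=l(\bz_1)+l(\bz_2)-l(\bz),\qquad
\epsilon_{(I_1,I_2)}=\Lambda_U^{(I_1,I_2)}(1,1).
\end{equation}
Their meaning is given by Proposition 2.1 of \cite{ff}, which reads as follows.

\begin{pro}\label{plambda}
We have
$$
\lim_{t\to\infty}P\Big(M(I_1)>1-\frac xt\;\Big|\;M(I_2)>1-\frac yt\Big)
=\frac{\Lambda_U^{(I_1,I_2)}(x,y)}{y\epsilon_{I_2}}.
$$
\end{pro}
\begin{proof}
Let $A=\{M(I_1)>e^{-x/t}\}$ and $B=\{M(I_2)>e^{-y/t}\}$. The $U_j$ are uniform, so $A$ and $B$ differ from the events in the statement by sets of probability $O(t^{-2})$. By Proposition \ref{ppower},
$$
tP(A\cup B)=tP\big(\varphi_\bz(\bU)>e^{-1/t}\big)=t\big(1-e^{-l(\bz)/t}\big)\to l(\bz).
$$
Likewise $tP(A)\to l(\bz_1)$ and $tP(B)\to l(\bz_2)$. Finally, $P(A\cap B)=P(A)+P(B)-P(A\cup B)$.
\end{proof}

Under tail independence, Proposition 2.4 of \cite{ff} identifies the Ledford--Tawn coefficient of two blocks. A union bound replaces the inclusion--exclusion argument given there and removes the assumptions on subsets larger than pairs. Here $C$ is any copula.

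\begin{pro}\label{peta}
Suppose that $p(t)=P(M(I_1)\wedge M(I_2)>1-1/t)$ is regularly varying at $\infty$ with index $-1/\eta$. Suppose also that, for $i\in I_1$ and $j\in I_2$, $p_{ij}(t)=P(U_i\wedge U_j>1-1/t)$ is regularly varying with index $-1/\eta_{ij}$. Then $\eta=\max_{i,j}\eta_{ij}$.
\end{pro}
\begin{proof}
We have $\max p_{ij}(t)\le p(t)\le d^2\max p_{ij}(t)$. Take logarithms and divide by $\log t$. For a regularly varying $f$, the ratio $\log f(t)/\log t$ tends to the index, so $-1/\eta=\max(-1/\eta_{ij})$.
\end{proof}

\section{Estimation}\label{sestim}

Fix $\bx$ and write $\varphi=\varphi_\bx$, $l=l(\bx)$ and $m=E\varphi(\bU)=l/(1+l)$. Let $\bX^{(1)},\bX^{(2)},\dots$ be independent copies of $\bX$, with corresponding vectors $\bU^{(i)}$. For known margins the estimator of \cite{ff} is
$$
\widetilde l=\frac{\widetilde m}{1-\widetilde m},\qquad
\widetilde m=\frac1n\sum_{i=1}^n\varphi(\bU^{(i)}).
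$$

\begin{pro}\label{pknown}
Almost surely $\widetilde l\to l$, and
$$
\sqrt n\,(\widetilde l-l)\xrightarrow{\;d\;}N\Big(0,\frac{l(1+l)^2}{2+l}\Big).
$$
\end{pro}
\begin{proof}
By Proposition \ref{ppower}, $\operatorname{Var}\varphi(\bU)=l/\{(2+l)(1+l)^2\}$. The map $s\mapsto s/(1-s)$ has derivative $(1+l)^2$ at $m$. Apply the strong law, the central limit theorem and the delta method.
\end{proof}

For unknown margins, $\bU^{(i)}$ is replaced by the vector $\hU^{(i)}$ of normalized ranks,
$$
\widehat U_j^{(i)}=\frac1{n+1}\sum_{k=1}^n\mathbf 1_{\{X_j^{(k)}\le X_j^{(i)}\}}
=\frac1{n+1}\sum_{k=1}^n\mathbf 1_{\{U_j^{(k)}\le U_j^{(i)}\}}\quad\text{a.s.},
$$
and the estimator becomes
$$
\widehat l=\frac{\widehat m}{1-\widehat m},\qquad
\widehat m=\frac1n\sum_{i=1}^n\varphi(\hU^{(i)}).
$$
Throughout, $\|\cdot\|$ is the Euclidean norm.

\begin{pro}\label{pcons}
Almost surely $\widehat l\to l$.
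\end{pro}
\begin{proof}
By the Glivenko--Cantelli theorem, $\max_{i\le n}\|\hU^{(i)}-\bU^{(i)}\|\to0$ almost surely. Since $\varphi$ is uniformly continuous on $[0,1]^d$, it follows that $\widehat m-\widetilde m\to0$.
\end{proof}

We say that $\bx$ is \emph{regular} if $\partial l/\partial x_j$ exists at $\bx$ for every $j$ with $x_j<\infty$. If $C$ has partial derivatives, as assumed in \cite{ff}, then every $\bx$ is regular.

Let $D$ be the set of $\bu\in(0,1)^d$ for which the maximum defining $\varphi(\bu)$ is attained at only one index $J=J(\bu)$. Near such a point, $\varphi(\bv)=v_J^{x_J}$. Thus $\nabla\varphi(\bu)$ has a single non-zero coordinate, equal to $x_Ju_J^{x_J-1}$. We set $\nabla\varphi=0$ outside $D$.

\begin{lem}\label{lties}
The point $\bx$ is regular if and only if $P(\bU\in D)=1$.
\end{lem}
\begin{proof}
Fix $j$ and let $W=\bigvee_{k\ne j}U_k^{x_k}$, with $W=0$ if $d=1$. The function $s\mapsto U_j^s\vee W$ is Lipschitz on $(0,\infty)$, with the integrable constant $|\log U_j|$. Its right and left derivatives at $x_j$ agree unless $U_j^{x_j}=W$, in which case they are $0$ and $W\log U_j<0$. By dominated convergence, $m=l/(1+l)$ has one-sided derivatives in $x_j$, and they differ by
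$$
E\big(W\,|\log U_j|\,\mathbf 1_{\{U_j^{x_j}=W\}}\big).
$$
So $\partial l/\partial x_j$ exists if and only if $P(U_j^{x_j}=W)=0$. The union of these $d$ events is $\{\bU\notin D\}$, up to a null set.
\end{proof}

To state the limit, put
$$
\delta(\bu,\bv)=\big(\mathbf 1_{\{v_j\le u_j\}}-u_j\big)_{j\le d},\qquad
g(\bu,\bv)=\nabla\varphi(\bu)\cdot\delta(\bu,\bv),\qquad
h(\bv)=E\,g(\bU,\bv).
$$

\begin{teo}\label{tmain}
If $\bx$ is regular, then $h$ is bounded, $Eh(\bU)=0$ and
\begin{equation}\label{linear}
\widehat m=\frac1n\sum_{i=1}^n(\varphi+h)(\bU^{(i)})+o_P(n^{-1/2}).
\end{equation}
Consequently,
$$
\sqrt n\,(\widehat l-l)\xrightarrow{\;d\;}N\big(0,\;(1+l)^4\operatorname{Var}(\varphi+h)(\bU)\big).
$$
\end{teo}
\begin{proof}
\emph{The score.} For $a\in(0,1)$, $b\in[0,1]$ and $p>0$ we have
$$
|b^p-a^p|\le(p+a^{p-1})\,|b-a|.
$$
For $p\ge1$ this follows from the mean value theorem, and for $p<1$ from $|(b/a)^p-1|\le|b/a-1|$. Hence $|\varphi(\bv)-\varphi(\bu)|\le L(\bu)\|\bv-\bu\|$ and $\|\nabla\varphi(\bu)\|\le L(\bu)$, where
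$$
L(\bu)=\sum_j\big(x_j+u_j^{x_j-1}\big),\qquad EL(\bU)=\sum_j(x_j+1/x_j)<\infty.
$$
For $\bu\in D$, the remainder $r(\bu,\bv)=\varphi(\bv)-\varphi(\bu)-\nabla\varphi(\bu)\cdot(\bv-\bu)$ satisfies
\begin{equation}\label{rem}
|r(\bu,\bv)|\le\min\big\{2L(\bu)\|\bv-\bu\|,\;K(\bu)\|\bv-\bu\|^2\big\}
\quad\text{for all }\bv\in[0,1]^d,
\end{equation}
with some finite $K(\bu)$. The second bound holds because $\varphi$ is smooth near $\bu$ and $r(\bu,\cdot)$ is bounded.

\smallskip
\emph{The ranks.} With $\mathbf 1=(1,\dots,1)$, the definition of $\hU^{(i)}$ reads
\begin{equation}\label{ranks}
(n+1)\big(\hU^{(i)}-\bU^{(i)}\big)=\sum_{k\ne i}\delta(\bU^{(i)},\bU^{(k)})+\big(\mathbf 1-2\bU^{(i)}\big).
\end{equation}
Given $\bU^{(i)}=\bu$, the $n-1$ terms of the sum are independent and centred, and the last term is constant. All of them have coordinates in $[-1,1]$, so
\begin{equation}\label{second}
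E\big(\|\hU^{(i)}-\bu\|^2\bigm|\bU^{(i)}=\bu\big)\le\frac{dn}{(n+1)^2}\le\frac dn.
\end{equation}
Write $r_i=r(\bU^{(i)},\hU^{(i)})$. By (\ref{rem}) and (\ref{second}), for $\bu\in D$,
$$
\sqrt n\,E\big(|r_1|\bigm|\bU^{(1)}=\bu\big)\le\min\big\{2\sqrt d\,L(\bu),\;dK(\bu)/\sqrt n\big\}.
$$
Since $P(\bU\in D)=1$ by Lemma \ref{lties}, dominated convergence gives $\sqrt n\,E|r_1|\to0$. The $r_i$ are identically distributed, so their average is $o_P(n^{-1/2})$.

Now insert (\ref{ranks}) in the linear part $\nabla\varphi(\bU^{(i)})\cdot(\hU^{(i)}-\bU^{(i)})$ and average over $i$. The last term of (\ref{ranks}) contributes at most $EL(\bU)/(n+1)$ in absolute mean. Therefore
\begin{equation}\label{double}
\widehat m-\widetilde m=\frac1{n(n+1)}\sum_{i\ne k}g(\bU^{(i)},\bU^{(k)})+o_P(n^{-1/2}).
\end{equation}

\smallskip
\emph{The double sum.} We have $|h|\le EL(\bU)$. Also $Eg(\bu,\bU)=0$ for every $\bu$, whence $Eh(\bU)=0$. The kernel $g$ is square integrable, because for $\bu\in D$
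$$
E\,g(\bu,\bU)^2=x_J^2u_J^{2x_J-1}(1-u_J)\le\sum_jx_j^2u_j^{2x_j-1},
$$
and each $u_j^{2x_j-1}$ is integrable on $(0,1)$.

The function $g(\bu,\bv)-h(\bv)$ has mean zero in each argument when the other is fixed. Hence two of the r.v.'s $g(\bU^{(i)},\bU^{(k)})-h(\bU^{(k)})$, $i\ne k$, are uncorrelated unless they have the same set of indices $\{i,k\}$. Their sum thus has second moment $O(n^2)$, and
$$
\sum_{i\ne k}g(\bU^{(i)},\bU^{(k)})=(n-1)\sum_{k=1}^nh(\bU^{(k)})+O_P(n).
$$
Together with (\ref{double}) this proves (\ref{linear}). The central limit theorem and the delta method give the last assertion.
\end{proof}

The estimators of the block measures in \cite{ff} are obtained by putting $\widetilde l$ or $\widehat l$ in place of $l$ in (\ref{lambda}). As usual, a normal limit is allowed to have variance zero.

\begin{cor}\label{cblocks}
With known margins, the estimators of $x\epsilon_{I_1}$, $y\epsilon_{I_2}$, $l(\bz)$ and $\Lambda_U^{(I_1,I_2)}(x,y)$ are strongly consistent and jointly asymptotically normal. With unknown margins they are strongly consistent, and they are jointly asymptotically normal if $\bz_1$, $\bz_2$ and $\bz$ are regular. The case $x=y=1$ covers $\epsilon_{(I_1,I_2)}$.
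\end{cor}
\begin{proof}
Consistency follows from Propositions \ref{pknown} and \ref{pcons} at $\bz_1$, $\bz_2$ and $\bz$. At each of these points $\widetilde m$ is an average of a bounded function of the $\bU^{(i)}$. By (\ref{linear}), so is $\widehat m$, up to $o_P(n^{-1/2})$. Apply the multivariate central limit theorem and the delta method.
\end{proof}

\begin{rem}
For any MEV copula, all points of $(0,\infty)^d$ outside countably many hyperplanes are regular. Indeed, a tie $U_j^{x_j}=U_k^{x_k}$ has positive probability only if $x_k/x_j$ is an atom of $\log U_j/\log U_k$.
\end{rem}

\section{Application to two models}\label{sapp}

Both models belong to families considered in \cite{ff}. Nothing above depends on this section.

\begin{ex}
In the symmetric logistic model, $l(\bx)=(\sum_jx_j^{-1/\theta})^\theta$ with $0<\theta\le1$. Every point is regular, so Theorem \ref{tmain} and Corollary \ref{cblocks} apply without restriction.

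For $\theta=1$, $d=2$ and $\bx=(1,1)$, one finds $l=2$, $h(\bv)=1/3-(v_1^2+v_2^2)/2$ and $\operatorname{Var}(\varphi+h)(\bU)=1/90$. The asymptotic variance is then $9/10$ with ranks, against $9/2$ with known margins.
\end{ex}

\begin{ex}
Let $U_j=(V_0\vee V_j)^2$ for $j=1,2$, where $V_0,V_1,V_2$ are independent and uniform. Then
$$
C(u_1,u_2)=(u_1\wedge u_2)^{1/2}(u_1u_2)^{1/2}.
$$
This copula has no partial derivatives on the diagonal, so it fails the conditions of \cite{frw} and \cite{segers}. Every $\bx$ with $x_1\ne x_2$ is nevertheless regular, and Theorem \ref{tmain} applies there.

At $\bx=(1,1)$ we have $P(U_1=U_2)=1/3$, and we show that $\sqrt n(\widehat l-l)$ has no centred normal limit. Write $\Delta=U_1^{(1)}-U_2^{(1)}$ and $\widehat\Delta=\widehat U_1^{(1)}-\widehat U_2^{(1)}$. Since $2(a\vee b)=a+b+|a-b|$ and normalized ranks have mean $1/2$,
$$
2\sqrt n\,(E\widehat m-m)=\sqrt n\,E\big(|\widehat\Delta|-|\Delta|\big).
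$$
By (\ref{ranks}), $E(\widehat\Delta\mid\bU^{(1)})=\frac{n-1}{n+1}\Delta$. By Jensen's inequality, the event $\{\Delta\ne0\}$ therefore contributes at least $-2\sqrt n/(n+1)$ to the right-hand side. Given $\bU^{(1)}=(u,u)$, (\ref{ranks}) shows that $\sqrt n\,\widehat\Delta$ converges in law to $N(0,2(u-u^{3/2}))$. Fatou's lemma on $\{\Delta=0\}$ now yields
$$
\liminf_{n\to\infty}\sqrt n\,(E\widehat m-m)>0.
$$
On the other hand, $\varphi$ is $1$-Lipschitz here, so $\sqrt n(\widehat m-m)$ is bounded in $L^2$ by (\ref{second}). Any limit law of this sequence thus has positive mean. By the delta method, the same holds for $\sqrt n(\widehat l-l)$.
\end{ex}

\section{Conclusion}

The moment identity of Ferreira and Ferreira (\cite{ff}, 2011), and the strong consistency and asymptotic normality of their estimators, follow from the law of one maximum and an elementary expansion of the ranks. For unknown margins the expansion requires only that the maximum be almost surely untied. This is equivalent to the existence of the partial derivatives of $l$ at the point considered, and without it the conclusion can fail. As in \cite{ff}, the limit theorems are stated at fixed points. For convergence as a process in $\bx$, under a global smoothness condition, see Marcon \emph{et al.} (\cite{marcon}, 2017).

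\end{document}
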